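\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\xt}{\tilde x}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{Lifted relaxations of random linear systems -- optimality of the binary and box $\ell_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Binary and box-constrained solutions of under-determined Gaussian linear systems can be found by two simple linear programs, the binary and the box $\ell_1$. Stojnic determined their phase transitions and their exact failure probabilities. We show that these phase transitions belong to linear programming relaxations as a whole. A relaxation may use arbitrary lifted variables, an arbitrary objective, $\exp(n^{1/25})$ valid inequalities, and the products of the measurement equations with $\exp(n^{1/25})$ arbitrary functions, all chosen before the system is drawn. Below the $\ell_1$ curve it still has, with high probability, a point that is far from the signal, has no larger objective, satisfies every inequality, and satisfies the equations up to $\exp(-n^{1/25})$. For relaxations of the binary cube with polynomial multipliers, including $n^{1/26}$ levels of the Sherali--Adams hierarchy, the equations hold exactly and the integrality gap is linear in $n$. The same conclusions hold for second-order cone programs, and for any convex constraints of dimension at most $n^{1/25}$. We determine the optimal threshold for every bounded signal distribution. As special cases, the Donoho--Tanner curves of the standard and the nonnegative $\ell_1$ are optimal in the same sense.

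\vspace*{0.15in}\noindent{\bf Index Terms: Box-constrained $\ell_1$; linear systems; phase transitions; extended formulations; lift-and-project}.

\section{Introduction}

Suppose that a structured vector $\xt\in[0,1]^n$ is observed through
\begin{equation}
y=A\xt,
\end{equation}
where $A$ is an $m\times n$ matrix of i.i.d. standard normals and $m/n\to\alpha\in(0,1)$. Two structures are of main interest here. In the \emph{binary} case $\xt\in\{0,1\}^n$ has $k$ ones, and one would like to solve
\begin{equation}\label{eq:l0}
\min\ \sum_i x_i\quad\mbox{subject to}\quad Ax=y,\quad x\in\{0,1\}^n.
\end{equation}
In the \emph{box} case a given fraction of the entries lies strictly inside $(0,1)$ and the others are zeros and ones. The usual relaxation in both cases is
\begin{equation}\label{eq:l1}
\min\ \sum_i x_i\quad\mbox{subject to}\quad Ax=y,\quad x\in[0,1]^n,
\end{equation}
called the binary or the box $\ell_1$ according to the signal.

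The performance of (\ref{eq:l1}) is completely understood. The phase transitions of the standard and the nonnegative $\ell_1$ were found in \cite{Don06,DT05,Sto09}. That of the binary $\ell_1$ was found in \cite{Sto10} (see also \cite{MR11,KKLP17}), and that of the box $\ell_1$ in \cite{StoAsym}. In \cite{StoFin}, which is our starting point, Stojnic computed the failure probabilities of both in finite dimensions. These curves remain the reference against which new solvers are measured, see e.g. \cite{HO26}. The goal set out in \cite{StoFin} is provable recovery in polynomial time from as few equations as possible, and $\ell_1$ relaxations are put forward there as the best candidates, in part because they are linear programs. However, (\ref{eq:l1}) is only the simplest linear program for the task. Integer programming offers many ways to tighten it: one can add variables for products or indicators, add valid inequalities, and multiply the equations by functions of $x$ before linearizing \cite{SA90}. In this paper we ask whether any such tightening moves the phase transition.

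We first describe the class of relaxations. One picks a set $\Omega\subset[0,1]^n$ of candidate signals and a lifting $\Phi:\Omega\to\R^N$, where $N$ is unrestricted. All sets and functions are measurable and all functions are bounded. For each function $g$ that appears below, $[g]$ is an affine map on $\R^N$ with $[g](\Phi(x))=g(x)$ on $\Omega$. The relaxation is
\begin{equation}\label{eq:lift}
\begin{array}{rll}
\displaystyle\min_{w\in\R^N} & [f](w)\\
\mbox{subject to} & [q_j](w)\in K_j, & 1\le j\le R,\\
& A\,[xp_j](w)=[p_j](w)\,y, & 1\le j\le R,
\end{array}
\end{equation}
and its output is $[x](w)$. Here $f$ is any objective, the \emph{multipliers} $p_j:\Omega\to[-1,1]$ are any functions, and $K_j\subset\R^b$ are closed convex sets with $q_j(\Omega)\subset K_j$. Thus $\Phi(\xt)$ is feasible whenever $\xt\in\Omega$. All of these objects are chosen before $A$ is drawn. Some condition of this kind is unavoidable, since a program written after seeing the data could simply contain the answer. Throughout we set
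\begin{equation}
h=n^{1/25},\qquad t=\lfloor n^{1/24}\rfloor,
\end{equation}
and call (\ref{eq:lift}) \emph{small} if $R\le e^h$ and $b\le h$. Linear programs have $b=1$. Second-order, exponential and power cone programs can be written with $b=3$. The class includes the Sherali--Adams relaxations up to level $n^{1/26}$, big-$M$ and perspective formulations, and disjunctive programs, whose multipliers are indicator functions. It also includes every polyhedral relaxation of $\{(x,xx^T):x\in\Omega\}$ of extension complexity at most $e^h$, combined with the linearized equations $Ax=y$ and $Axx^T=yx^T$.

We prove two results. Theorem \ref{thm:bin} concerns small relaxations of (\ref{eq:l0}) with polynomial multipliers. Below the binary $\ell_1$ curve, each of them has an integrality gap linear in $n$. Theorem \ref{thm:main} concerns all small relaxations, for signals with i.i.d. entries from any law $\rho$ on $[0,1]$. It shows that the best threshold for exact recovery, when the equations are enforced to precision $e^{-h}$, is
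\begin{equation}\label{eq:astar}
\alpha^*(\rho)=\inf_{\phi}\ \E\,\dist\big(G,\partial\phi(X)\big)^2.
\end{equation}
Here $X\sim\rho$, $G$ is an independent standard normal, and $\phi$ ranges over the convex functions that are piecewise linear on $[0,1]$ and $+\infty$ outside. For binary and box signals, (\ref{eq:astar}) is precisely the curve of (\ref{eq:l1}).

The closest earlier result on the optimality of convex methods is that of Celentano and Montanari \cite{CM22}. They bound the performance of symmetric convex penalties, and they also use the connection with optimal transport that appears in Section \ref{sec:boxmean}. In their setting the equations act on $x$ only. The main difficulty here comes from the lifted equations. Lower bounds on the size of linear programs go back to \cite{Yan91}. For constraint satisfaction they were obtained in \cite{CLRS16,KMR17}, with recent exponential bounds for semidefinite programs in \cite{KL26}. These concern worst-case instances. Random instances were treated in \cite{BR20}, where the critical density is located up to polynomial factors. We are not aware of an earlier exact recovery threshold for all small linear relaxations.

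Several ideas in the proof come from elsewhere. The use of hypercontractivity to control an arbitrary nonnegative function is taken from \cite{KR11,Faw21}. Pseudo-moments of an unbiased sign vector in a random subspace were built by other methods in \cite{GJJPR20,Kun20}. We need arbitrary biases, and we obtain them by successive corrections with fresh randomness, in the spirit of the golfing scheme \cite{Gro11}.

The presentation has two main sections. The first treats the binary $\ell_1$ and contains the basic construction. The second treats the box $\ell_1$ and general $\rho$. In both, $n$ is large, and the positive constants $C,\kappa$ do not depend on $n$ or on the relaxation. Note that $h\log n=o(t)$. We write $\|\cdot\|$ for the Euclidean norm of a vector or of the entries of a tensor, and $L(g)=\int g\,dL$. If $L$ is a signed measure on $\Omega$ with $L(1)=1$, then $w=L(\Phi)$ satisfies $[g](w)=L(g)$ for every $g$. We will therefore construct signed measures.

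\section{Binary $\ell_1$}\label{sec:bin}

In this section $\xt$ is any fixed binary vector with $k$ ones, and $k/n\to\beta\in(0,\frac12]$. We recall the phase transition of (\ref{eq:l1}).

\begin{theorem}[\cite{Sto10,KKLP17} Binary $\ell_1$'s phase transition]
Let
\begin{equation}\label{eq:abin}
\alpha^{(bin)}(\beta)=\min_{\tau}\ \big\{(1-\beta)\,\E(G-\tau)_+^2+\beta\,\E(\tau-G)_+^2\big\}.
\end{equation}
The probability that $\xt$ is the unique solution of (\ref{eq:l1}) tends to one if $\alpha>\alpha^{(bin)}(\beta)$ and to zero if $\alpha<\alpha^{(bin)}(\beta)$.
\end{theorem}

Assume that $\alpha<\alpha_1<\alpha^{(bin)}(\beta)$ and put $m_1=\lfloor\alpha_1n\rfloor$. Let $A_1$ be an $m_1\times n$ standard Gaussian matrix, and let $V$ be spanned by $m_1-m$ further independent standard Gaussian vectors. Then $\ker A_1+V$ is a uniformly distributed subspace of dimension $n-m$, so we may couple these objects with $A$ in such a way that
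\begin{equation}\label{eq:split}
\ker A=\ker A_1+V.
\end{equation}
The first summand will supply the mean of our signed measure and the second its higher moments.

\subsection{Means}\label{sec:binmean}

\begin{lemma}\label{lem:gordon}
Let $\mathcal B\subset\R^n$ be compact and convex, and let $g\in\R^n$ and $g'\in\R^{m_1}$ be independent standard Gaussian vectors. Then
\[
P(\mathcal B\cap\ker A_1=\emptyset)\le 2P\Big(\max_{z\in\mathcal B}\big(\langle g,z\rangle-\|g'\|\|z\|\big)\le0\Big).
\]
\end{lemma}
\begin{proof}
If $0\notin A_1\mathcal B$, separation gives $\min_{\|v\|=1}\max_{z\in\mathcal B}\langle v,A_1z\rangle<0$. By Gordon's comparison theorem \cite{Gor88} (see \cite[Theorem 3]{TOH15}), the probability of this event is at most twice that of $\min_v\max_z(\langle g,z\rangle+\|z\|\langle g',v\rangle)\le0$. It remains to use $\langle g',v\rangle\ge-\|g'\|$.
\end{proof}

Let $X$ be Bernoulli$(\beta)$ and let $\tau$ attain (\ref{eq:abin}). Put $U=(G-\tau)_+$ if $X=0$ and $U=-(\tau-G)_+$ if $X=1$. Optimality of $\tau$ gives $\E U=0$, and therefore $\E GU=\E U^2=\alpha^{(bin)}(\beta)$. Let $M_\lambda$ be the point of $[0,1]$ nearest to $X+\lambda U$, and set $M=(1-\lambda\epsilon)M_\lambda+\lambda\epsilon\beta/2$. As $\lambda\to0$, the variable $(M-X)/\lambda$ tends in $L^2$ to $U+\epsilon(\beta/2-X)$. Fixing a small $\epsilon$ and then a small $\lambda$, we obtain a function $M=M(X,G)$ and a constant $\delta_0>0$ with
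\begin{equation}\label{eq:M}
\delta_0\le M\le1-\delta_0,\qquad \E M<\E X,\qquad \E\,G(M-X)>\sqrt{\alpha_1\E(M-X)^2}.
\end{equation}
Let $\kappa=\E(X-M)/2$, and let $\mathcal B$ consist of all $\mu-\xt$ with
\begin{equation}\label{eq:mu}
\mu\in[\delta_0,1-\delta_0]^n,\qquad \sum_i\mu_i\le\sum_i\xt_i-\kappa n.
\end{equation}
In Lemma \ref{lem:gordon} take $z_i=M(\xt_i,g_i)-\xt_i$. By (\ref{eq:M}) and concentration of independent sums, $z\in\mathcal B$ and $\langle g,z\rangle>\|g'\|\|z\|$, except with exponentially small probability. So, with the same kind of exception, there is a $\mu$ that satisfies (\ref{eq:mu}) and $A_1(\mu-\xt)=0$. We choose it as a function of $A_1$, which makes it independent of $V$.

\subsection{Higher moments}\label{sec:moments}

The product measure on $\{0,1\}^n$ with mean $\mu$ satisfies every valid convex constraint, but it violates the lifted equations. We now perturb it so that the equations hold, while any function fixed in advance hardly notices the change.

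Fix $\theta,\delta>0$. A \emph{two-point product} is a measure $\pi=\otimes_i\pi_i$ in which every $\pi_i$ is supported on two points of $[0,1]$ and has variance at least $\delta$. We write $\|Z\|_t=(\E|Z|^t)^{1/t}$, where the expectation is over the vectors spanning $V$, and we put $r=t/(t-1)$.

\begin{proposition}\label{prop:core}
Let $V$ be spanned by at least $\theta n$ independent standard Gaussian vectors. There is an event $\cG$ of probability at least $1-e^{-t}$ with the following property. For every two-point product $\pi$, with mean $\mu$, there is a random signed measure $D$ on the support of $\pi$ such that $D(1)=1$, $D(x)=\mu$, and for every deterministic function $g$
\begin{align}
\|D(g)-\pi(g)\|_t&\le\frac Ct\,\|g\|_{L^r(\pi)},\label{eq:a}\\
\big\|1_{\cG}\dist\big(D((x-\mu)g),V\big)\big\|_t&\le e^{-4t}\|g\|_{L^2(\pi)}.\label{eq:b}
\end{align}
On $\cG$ one has $D((x-\mu)g)\in V$ for every polynomial $g$ of degree less than $t$.
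\end{proposition}

The proof occupies the rest of this subsection, in which $k$ denotes the order of a tensor. Put $\xi=x-\mu$. On the support of $\pi$ we have
\begin{equation}\label{eq:rel}
\xi_i^2=b_i\xi_i+c_i,\qquad |b_i|\le1,\quad\delta\le c_i\le1.
\end{equation}
We look for symmetric tensors $M_k\in V^{\otimes k}$, $k\le t$, with $M_0=1$, $M_1=0$ and
\begin{equation}\label{eq:rec}
M_k(i,i,\cdot)=b_iM_{k-1}(i,\cdot)+c_iM_{k-2}(\cdot),\qquad 1\le i\le n.
\end{equation}
They will be the moments $D(\xi^{\otimes k})$.

The \emph{type} of a tuple $I\in\{1,\dots,n\}^k$ is obtained by replacing with a star every entry that occurs only once in $I$. For example, $(3,7,3,5)$ has type $(3,*,3,*)$. A \emph{test} is a deterministic tensor $T$ with $\|T\|=1$ that is supported on tuples of a single type, and $s(T)$ is the number of stars in that type. For a random tensor $Y$ we define
\begin{equation}
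\|Y\|_*=\sup_{T}\ t^{s(T)}\|\langle T,Y\rangle\|_t,
\end{equation}
the supremum being over tests. For a pair $e$ of slots, let $P_e$ restrict a tensor to the tuples whose entries in these two slots agree. Let $P_\Delta$ restrict it to the set $\Delta$ of all tuples with a repeated entry. Each of these projections either fixes or annihilates a given test. Hence $P_e$, $I-P_e$, $P_\Delta$ and $I-P_\Delta$ do not increase $\|\cdot\|_*$.

\subsubsection{Correcting one diagonal}

Divide the Gaussian vectors into $200t^4$ independent $n\times d$ matrices $\Gamma$, where $d=\lfloor\theta n/(200t^4)\rfloor$. Each gives a matrix $N=\Gamma\Gamma^T/d$ with range in $V$ and $\E N=I$. For $F=N-I$ and a deterministic matrix $W$, the Hanson--Wright inequality \cite{RV13} gives $\|\langle W,F\rangle\|_t\le C(\sqrt{td}+t)\|W\|/d$. Since $t\le d$, conditioning and the triangle inequality in $L^{t/2}$ show that, for a random $W$ independent of $F$,
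\begin{equation}\label{eq:hw}
\|\langle W,F\rangle\|_t\le C\sqrt{t/d}\,\Big(\sum_{a,i}\|W_{ai}\|_t^2\Big)^{1/2}.
\end{equation}
Take two independent matrices $N,N'$ of this kind. The \emph{correction} $\mathcal C_e$ applies $P_e$, and then applies $N$ and $N'$ in the two slots of $e$. With $u_1,\dots,u_n$ the standard basis and $e=\{1,2\}$, this reads
\begin{equation}\label{eq:corr}
\mathcal C_eY=\sum_i Nu_i\otimes N'u_i\otimes Y(i,i,\cdot).
\end{equation}
Let $\cZ_e=\mathcal C_e-P_e$.

\begin{lemma}\label{lem:step}
If $k\le t$ and $Y$ is independent of $(N,N')$, then $\|\cZ_eY\|_*\le Ct^{-3}\|Y\|_*$.
\end{lemma}
\begin{proof}
Let $e=\{1,2\}$, let $T$ be a test with $s$ stars, and put $W_{abi}=\langle T(a,b,\cdot),Y(i,i,\cdot)\rangle$. Consider the tensor $u_i\otimes u_i\otimes T(a,b,\cdot)$. The type of a tuple in its support is determined by which starred slot of $T$, if any, holds the value $i$. So this tensor is supported on at most $k$ types, each with at least $s-3$ stars. It follows that
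\[
\|W_{abi}\|_t\le t^{4-s}\,\|T(a,b,\cdot)\|\,\|Y\|_*.
\]
With $F=N-I$ and $F'=N'-I$ we have
\[
\langle T,\cZ_eY\rangle=\sum_{a,i}F_{ai}W_{aii}+\sum_{b,i}F'_{bi}W_{ibi}+\sum_{a,b,i}F_{ai}F'_{bi}W_{abi}.
\]
Apply (\ref{eq:hw}) once to each of the first two sums and twice to the third. Since $\sum_{a,b}\|T(a,b,\cdot)\|^2=1$, we get
\[
t^s\|\langle T,\cZ_eY\rangle\|_t\le Ct^4\Big(\sqrt{\frac td}+\frac{t\sqrt n}{d}\Big)\|Y\|_*\le\frac{Ct^9}{\sqrt n}\|Y\|_*.
\]
Finally, $\sqrt n\ge t^{12}$.
\end{proof}

\subsubsection{Computing $M_k$}

Fix $2\le k\le t$, and let $B$ be a tensor supported on $\Delta$. Start from the approximation $X=0$ and the residual $Y=B$. A \emph{step} at the pair $e$ is
\begin{equation}
X\leftarrow X+\mathcal C_eY,\qquad Y\leftarrow Y-P_\Delta\mathcal C_eY=(I-P_e-P_\Delta\cZ_e)Y.
\end{equation}
It preserves the identity $P_\Delta X+Y=B$. A \emph{sweep} makes one step at every pair. We make $200k$ sweeps and use two new matrices at every step. Over all $k\le t$ this takes at most $200t^4$ matrices. Write the final values as $X=\cX B$ and $Y=\cS B$. The linear maps $\cX$ and $\cS$ do not depend on $\pi$, and $P_\Delta\cX=I-\cS$.

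Suppose that $B$ is independent of the matrices used at order $k$. Expand the product of the factors $I-P_e-P_\Delta\cZ_e$ over one sweep. The term containing no $\cZ_e$ vanishes on tensors supported on $\Delta$. In every other term, each $\cZ_e$ acts on a tensor that is independent of it. By Lemma \ref{lem:step}, a sweep therefore multiplies $\|Y\|_*$ by at most $(1+Ct^{-3})^{k^2}-1\le C'/t$. Within a sweep, $\|Y\|_*$ grows by a factor of at most $2$. Also, each step changes $X+Y$ by $(I-P_\Delta)\cZ_eY$, and the norms of these changes add up to $O(1/t)\|B\|_*$. Hence
\begin{equation}\label{eq:XS}
\|\cS B\|_*\le(C/t)^{200k}\|B\|_*,\qquad \|\cX B\|_*\le2\|B\|_*.
\end{equation}

To remove the residual completely we reuse the same matrices. Every standard basis tensor is a test, and its $\|\cdot\|_*$ is at most $t^k$. By (\ref{eq:XS}), the matrix entries of $\cS$ and $\cX$ have $\|\cdot\|_t$ at most $n^{-8k}$ and $2t^k$, respectively. Each of the two matrices has at most $n^{2k}$ entries. By Markov's inequality, the event
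\[
\cG_k=\{\|\cS\|_{op}\le n^{-6k},\ \|\cX\|_{op}\le n^{2k}\}
\]
has probability at least $1-2n^{-t}$. Let $\cG=\cG_2\cap\dots\cap\cG_t$.

We now define $M_k$ by induction. Outside $\cG_2\cap\dots\cap\cG_{k-1}$ put $B_k=0$. On this event, $M_0,\dots,M_{k-1}$ define a linear functional on polynomials of degree less than $k$ that respects (\ref{eq:rel}). For $I\in\Delta$, reduce the monomial $\prod_{i\in I}\xi_i$ to a multilinear polynomial by means of (\ref{eq:rel}), and let $B_k(I)$ be the value of the functional on the result. Then $B_k$ is symmetric, it is independent of the matrices used at order $k$, and $B_k(i,i,\cdot)$ is the right side of (\ref{eq:rec}). On $\cG_2\cap\dots\cap\cG_k$ let
\begin{equation}
M_k=\mbox{the symmetrization of }\ \cX(I-\cS)^{-1}B_k,
\end{equation}
and let $M_k=0$ elsewhere. On that event $P_\Delta M_k=B_k$, which is (\ref{eq:rec}).

To see that $M_k\in V^{\otimes k}$, let $\mathcal V$ be the space of tensors supported on $\Delta$ whose slices $Y(i,i,\cdot)$, taken at any pair of slots, all lie in $V^{\otimes(k-2)}$. By induction $B_k\in\mathcal V$. By (\ref{eq:corr}), $\mathcal C_e$ maps $\mathcal V$ into $V^{\otimes k}$, and $P_\Delta$ maps $V^{\otimes k}$ into $\mathcal V$. So $\cS\mathcal V\subset\mathcal V$ and $\cX\mathcal V\subset V^{\otimes k}$, and the claim follows.

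It remains to bound $M_k$. Deleting one or two copies of a repeated value from a test leaves a test with at least as many stars. Therefore $\|B_k\|_*\le\|M_{k-1}\|_*+\|M_{k-2}\|_*$. On $\cG_k$, the tensor $\cX(I-\cS)^{-1}B_k$ is within Euclidean distance $2n^{-4k}\|B_k\|$ of $\cX B_k$, and $\big\|\|B_k\|\big\|_t\le n^{k/2}\|B_k\|_*$. Together with (\ref{eq:XS}) this gives $\|M_k\|_*\le3\|B_k\|_*$, and by induction
\begin{equation}\label{eq:Mk}
\|M_k\|_*\le4^k.
\end{equation}

\subsubsection{Computing $D$}

For $S\subset\{1,\dots,n\}$ put $c_S=\prod_{i\in S}c_i$ and $\chi_S=c_S^{-1/2}\prod_{i\in S}\xi_i$. The $\chi_S$ form an orthonormal basis of $L^2(\pi)$. Let $D$ have density
\begin{equation}
\frac{dD}{d\pi}=\sum_{|S|\le t}c_S^{-1/2}M_{|S|}(S)\,\chi_S.
\end{equation}
Then $D(1)=1$ and $D(\xi)=0$. On $\cG$, (\ref{eq:rec}) gives $D(\xi^{\otimes k})=M_k\in V^{\otimes k}$ for $k\le t$. This is the last assertion of Proposition \ref{prop:core}.

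Let $g_k$ be the component of $g$ spanned by the $\chi_S$ with $|S|=k$. A tensor supported on increasing $k$-tuples is a multiple of a test with $k$ stars. So (\ref{eq:Mk}) implies
\begin{equation}\label{eq:level}
\|D(g_k)\|_t\le\Big(\frac{4}{t\sqrt\delta}\Big)^k\|g_k\|_{L^2(\pi)}.
\end{equation}
Every atom of every $\pi_i$ has mass at least $\delta$. The hypercontractive inequality \cite[Chapter 10]{OD14} then states that $\|g_k\|_{L^t(\pi)}\le(t/\delta)^{k/2}\|g_k\|_{L^2(\pi)}$. H\"older's inequality applied to $\pi(gg_k)$ yields $\|g_k\|_{L^2(\pi)}\le(t/\delta)^{k/2}\|g\|_{L^r(\pi)}$. Since $D(g_1)=0$, summing (\ref{eq:level}) over $k\ge2$ proves (\ref{eq:a}).

For (\ref{eq:b}) only the part $g'=\sum_{k\ge t}g_k$ matters. The function $\xi_ig'$ has $L^2(\pi)$ norm at most $\|g\|_{L^2(\pi)}$ and has no component of degree below $t-1$. By (\ref{eq:level}),
\[
\|D(\xi_ig')\|_t\le2\big(4/(t\sqrt\delta)\big)^{t-1}\|g\|_{L^2(\pi)}\le n^{-1}e^{-4t}\|g\|_{L^2(\pi)}.
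\]
Summing over $i$ completes the proof of Proposition \ref{prop:core}.\qed

\subsection{Convex constraints}

Estimate (\ref{eq:a}) keeps a nonnegative function positive unless its mean is tiny compared with its maximum. The remaining functions are handled by adding a few point masses.

\begin{lemma}\label{lem:convex}
Let $\pi$ be a probability measure and let $D$ satisfy (\ref{eq:a}). Let $\cF$ be a deterministic space of functions that vanish outside a set $\Omega_0$, with $\dim\cF\le h+1$. With probability at least $1-5^{h+1}e^{-t}$,
\begin{equation}\label{eq:unif}
|D(g)-\pi(g)|\le\frac Ct\big(\pi(|g|)+e^{-t}\sup|g|\big)\qquad\mbox{for all }g\in\cF.
\end{equation}
Moreover, there is a measure $\nu_{\cF}$, consisting of at most $h+1$ atoms of mass $e^{-t}$ in $\Omega_0$, such that (\ref{eq:unif}) implies $(D+\nu_{\cF})(g)\ge\pi(g)/2$ for all nonnegative $g\in\cF$.
\end{lemma}
\begin{proof}
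We have $\|g\|_{L^r(\pi)}\le\pi(|g|)^{1-1/t}(\sup|g|)^{1/t}\le e\,(\pi(|g|)+e^{-t}\sup|g|)$. By Markov's inequality, the bound in (\ref{eq:unif}) holds for a single $g$ with probability at least $1-e^{-t}$. Its right side is a norm on $\cF$, whose unit sphere has a $\frac12$-net with at most $5^{h+1}$ points. A union bound over the net proves (\ref{eq:unif}), with $C$ doubled.

Next, take a basis $(g_a)$ of $\cF$ and points $x^a\in\Omega_0$ for which $|\det(g_a(x^{a'}))|$ is at least half of its supremum. Cramer's rule gives $\sup|g|\le2\sum_a|g(x^a)|$ for all $g\in\cF$. Place the atoms at these points.
\end{proof}

We can now assemble the parts. Consider a small relaxation with $\Omega=\{0,1\}^n$ whose multipliers are polynomials of degree at most $h$. Condition on $A_1$. Let $\pi$ be the product measure on $\{0,1\}^n$ with the mean $\mu$ of Section \ref{sec:binmean}, and take $D$ from Proposition \ref{prop:core}. Let $\cF_j$ be spanned by $1$ and the coordinates of $q_j$. Except with probability $(R5^{h+1}+1)e^{-t}$, the event $\cG$ occurs and (\ref{eq:unif}) holds for all $\cF_j$. Put
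\begin{equation}
\nu=\sum_j\nu_{\cF_j},\qquad H=\sum_{|S|\le h+1}\nu(\chi_S)\chi_S,\qquad L=D+\nu-H\pi,
\end{equation}
where $H\pi$ is the measure with density $H$. Since $h\log n=o(t)$,
\[
\sup|H|\le R(h+1)e^{-t}(1+n/\delta)^{h+1}\le\tfrac12.
\]
Hence $L(g)\ge\pi(g)/2-\pi(Hg)\ge0$ for every nonnegative $g\in\cF_j$. Also, $L$ and $D$ agree on polynomials of degree at most $h+1$, so $L(1)=1$ and $L(x)=\mu$. Every affine function that is nonnegative on $K_j$ is therefore nonnegative at $L(q_j)$, which means that $L(q_j)\in K_j$. Finally, by (\ref{eq:split}),
\[
L((x-\xt)p_j)=D((x-\mu)p_j)+D(p_j)(\mu-\xt)\in V+\ker A_1=\ker A.
\]
Thus $w=L(\Phi)$ is feasible, and we have proved the following.

\begin{theorem}[Optimality of the binary $\ell_1$ -- exact equations]\label{thm:bin}
Let $\xt$ be binary with $k$ ones, let $k/n\to\beta\in(0,\frac12]$, and let $m/n\to\alpha<\alpha^{(bin)}(\beta)$. There is a $\kappa>0$ such that the following holds for all large $n$. Consider any small relaxation with $\Omega=\{0,1\}^n$ whose multipliers are polynomials of degree at most $n^{1/25}$. With probability at least $1-\exp(-n^{1/25})$, it has a feasible point $w$ with
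\[
\sum_i[x_i](w)\le k-\kappa n.
\]
In particular, as a relaxation of (\ref{eq:l0}) it has no optimal solution that outputs $\xt$.
\end{theorem}

Above $\alpha^{(bin)}(\beta)$, the $2n$ inequalities of (\ref{eq:l1}) suffice. So the number of inequalities needed jumps at this curve from linear to more than $\exp(n^{1/25})$.

\section{Box $\ell_1$}\label{sec:box}

We now allow fractional entries, and we drop the restrictions on $\Omega$, the multipliers and the objective. Let $\xt$ have i.i.d. entries from a law $\rho$ on $[0,1]$ that is not a point mass, independently of $A$. The following is the standard bound for descent cones \cite{CRPW12,ALMT14}, combined with the law of large numbers.

\begin{theorem}[\cite{CRPW12,ALMT14} Recovery with a separable objective]\label{thm:known}
If $\alpha>\alpha^*(\rho)$, there are a convex piecewise linear $\phi$ and a constant $C$ such that, with probability tending to one, every $x\in[0,1]^n$ with $\sum_i\phi(x_i)\le\sum_i\phi(\xt_i)$ satisfies $\|x-\xt\|\le C\|Ax-y\|/\sqrt n$.
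\end{theorem}

Minimizing $\sum_i\phi(x_i)$ is a linear program of the form (\ref{eq:lift}), with $O(n)$ inequalities and the single multiplier $1$. We will show that no small relaxation has a lower threshold. Assume that $\alpha<\alpha_1<\alpha^*(\rho)$, and keep the coupling (\ref{eq:split}).

\subsection{Means}\label{sec:boxmean}

Since the objective is arbitrary, the points under our measure should look like typical signals. We therefore look for a product measure whose factors average to $\rho$.

\begin{lemma}\label{lem:dual}
There is a random variable $X'\sim\rho$, defined jointly with $(X,G)$, such that $M=\E[X'\mid X,G]$ satisfies $\E\,G(M-X)>\sqrt{\alpha_1\E(M-X)^2}$.
\end{lemma}
\begin{proof}
The possible $M$ form a convex set in $L^2(X,G)$ that contains $X$. Let $\mathcal T$ be the closed convex cone generated by the differences $M-X$. If the lemma fails, the projection of $G$ onto $\mathcal T$ has squared norm at most $\alpha_1$. By Moreau's decomposition, there is then a $Y$ in the polar cone with $\E(G-Y)^2\le\alpha_1$. Polarity means that $\E YX'\le\E YX$ for every $X'\sim\rho$. Thus $(X,Y)$ maximizes the correlation among all couplings of its marginals, so its support is monotone. For a nondecreasing function $\psi$ with finitely many values, the pair $(X,\psi(Y))$ is again monotone. Consequently $\psi(Y)\in\partial\phi(X)$ for some $\phi$ allowed in (\ref{eq:astar}). Letting $\psi(Y)\to Y$ in $L^2$ gives $\alpha^*(\rho)\le\alpha_1$, a contradiction.
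\end{proof}

Cover the support of $\rho$, up to a null set, by finitely many disjoint intervals $I_1,\dots,I_J$ of length at most $\epsilon$ and of positive masses $r_j$. Let $\rho_j$ be $\rho$ conditioned on $I_j$. Let $\mathcal W$ be the set of $n\times J$ matrices $\omega$ with
\[
\omega_{ij}\ge\epsilon r_j,\qquad\sum_j\omega_{ij}=1,\qquad\frac1n\sum_i\omega_{ij}=r_j.
\]
Each $\omega\in\mathcal W$ defines laws $\pi_i=\sum_j\omega_{ij}\rho_j$, whose vector of means $\mu(\omega)$ is linear in $\omega$. Apply Lemma \ref{lem:gordon}, conditionally on $\xt$, to $\mathcal B=\mu(\mathcal W)-\xt$. To exhibit a suitable element of $\mathcal W$, put
\[
v_{ij}=P(X'\in I_j\mid X=\xt_i,\,G=g_i),\qquad \omega_{ij}=r_j+(1-2\epsilon)\Big(v_{ij}-\frac1n\sum_{i'}v_{i'j}\Big).
\]
Except with exponentially small probability, $\omega\in\mathcal W$ and $|\mu_i(\omega)-M(\xt_i,g_i)|\le4\epsilon$ for all $i$. If $\epsilon$ is a small enough constant, the strict inequality of Lemma \ref{lem:dual} survives this change. So, except with exponentially small probability, some $\omega\in\mathcal W$ satisfies
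\begin{equation}\label{eq:mean2}
A_1(\mu(\omega)-\xt)=0.
\end{equation}
We choose the solution of least Euclidean norm, and put $\mu=\mu(\omega)$ and $\pi=\otimes_i\pi_i$. These are independent of $V$. Given that a solution exists, the list $(\pi_i)$ is exchangeable.

Since $\pi_i\ge\epsilon\rho$, we have $\Var\pi_i\ge\epsilon\Var\rho$. Since the $\pi_i$ average to $\rho$, it follows that $\|\mu\|^2/n\le\E X^2-\epsilon\Var\rho$. On the other hand $\|\xt\|^2/n$ concentrates at $\E X^2$. Hence, except with exponentially small probability,
\begin{equation}\label{eq:far}
\|\mu-\xt\|\ge2\kappa\sqrt n.
\end{equation}

\subsection{Objective}

We will control the objective by restricting the measure to one of its sublevel sets. For this we need to know that $\pi$ gives such a set enough mass.

\begin{lemma}\label{lem:mass}
There is a constant $C$ such that, for every deterministic $\Omega_0$ with $\rho^n(\Omega_0)\ge e^{-2h}$, one has $\pi(\Omega_0)\ge e^{-Ch}$ with probability at least $1-e^{-2h}$.
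\end{lemma}
\begin{proof}
Write $\pi_i=(1-\epsilon)\pi_i'+\epsilon\rho$ and $\pi'=\otimes_i\pi_i'$. The $\pi_i'$ are again exchangeable mixtures of the $\rho_j$ that average to $\rho$. Let $Q$ be the Markov operator that independently resamples each coordinate from $\rho$ with probability $\epsilon$. Then $\pi(\Omega_0)=\pi'(Q1_{\Omega_0})$.

Draw $x'$ from the random measure $\pi'$, and count its coordinates in each $I_j$. By Hoeffding's inequality, all the counts are within $\sqrt{2nh}$ of $nr_j$, except with probability $2Je^{-4h}$. By exchangeability, the law of $x'$ given the counts is that of $\rho^n$ given the same counts. By Stirling's formula, each count vector in this range has $\rho^n$-probability at least $e^{-C_1h}$. So, for every deterministic set $E$,
\begin{equation}\label{eq:cont}
\E\,\pi'(E)\le2Je^{-4h}+e^{C_1h}\rho^n(E).
\end{equation}

Reverse hypercontractivity \cite{MOS13} states that $\rho^n(1_EQ1_{\Omega_0})\ge\eta^K$ whenever both sets have $\rho^n$-measure at least $\eta$, where $K$ depends only on $\epsilon$. The bound is uniform over finite probability spaces, so it extends to $([0,1],\rho)$ by approximation. Take $E=\{Q1_{\Omega_0}<e^{-C_2h}\}$ with $C_2>K(C_1+4)$. Then necessarily $\rho^n(E)\le e^{-(C_1+4)h}$. By (\ref{eq:cont}) and Markov's inequality, $\pi'(E)\le\frac12$ except with probability $(4J+2)e^{-4h}$. In that case $\pi(\Omega_0)\ge\frac12e^{-C_2h}$.
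\end{proof}

\subsection{Higher moments}

The laws $\pi_i$ are no longer supported on two points. We reach them in two stages, each of which is covered by Proposition \ref{prop:core}.

\begin{lemma}\label{lem:split}
For every $v>0$ there is a $\delta>0$ with the following property. Each law $\lambda$ on $[0,1]$ with mean $\bar\mu$ and variance at least $v$ can be written as $\frac12(\lambda^++\lambda^-)$, where $\lambda^\pm$ has mean $\bar\mu\pm a$ with $a^2\ge\delta$, and is a mixture of two-point laws with that same mean and with variance at least $\delta$.
\end{lemma}
\begin{proof}
Let $\eta>0$ be small in terms of $v$. By the pigeonhole principle there is an $a\in[v/20,v/10]$ for which the set $E=\{x:\big||x-\bar\mu|-a\big|<\eta\}$ has $\lambda(E)\le40\eta/v$. Let $\psi=-\operatorname{sign}(x-\bar\mu)$ on $E$. Outside $E$, let $\psi$ be the affine function that makes $\lambda(\psi)=0$ and $\lambda(x\psi)=a$. As $\eta\to0$, this affine function approaches $a(x-\bar\mu)/\Var\lambda$, uniformly in $\lambda$. That function is bounded by $1/10$ on $[0,1]$. So $|\psi|\le1$ for small $\eta$, and $\lambda^\pm=(1\pm\psi)\lambda$ are probability laws with means $\bar\mu\pm a$.

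Neither of them has mass within distance $\eta$ of its own mean. A law with no atom at its mean is a mixture of two-point laws with that mean: choose points $x_-$ and $x_+$ on the two sides with weight proportional to $(x_+-x_-)\lambda^\pm(dx_-)\lambda^\pm(dx_+)$. Here all these two-point laws have variance at least $\eta^2$, so we can take $\delta=\eta^2$.
\end{proof}

\begin{proposition}\label{prop:general}
For the measure $\pi$ of Section \ref{sec:boxmean}, there are a random signed measure $D$ and an event $\cG$ of probability at least $1-2e^{-t}$ such that (\ref{eq:a}) holds, and (\ref{eq:b}) holds with $e^{-3t}$ in place of $e^{-4t}$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:split} to every $\pi_i$. This gives $\pi=\int\pi^z\,\sigma(dz)$, where $\sigma$ is a two-point product with mean $\mu$, and each $\pi^z$ is a mixture of two-point products with mean $z$. Split the vectors spanning $V$ into two halves, with spans $V'$ and $V''$ and events $\cG'$ and $\cG''$. Let $D'$ be the measure that Proposition \ref{prop:core} associates with $\sigma$ and $V'$. Let $D^z$ be the mixture of the measures that it associates with $V''$ and the components of $\pi^z$. By Minkowski's and Jensen's inequalities, $D^z$ satisfies (\ref{eq:a}) and (\ref{eq:b}) with $\pi^z$, $z$, $V''$ and $\cG''$. Define
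\[
D=\int D^z\,D'(dz),\qquad\cG=\cG'\cap\cG''.
\]

Note that (\ref{eq:a}) implies $\|D'(u)\|_t\le2\|u\|_{L^r(\sigma)}$. Since $r\le2\le t$, Minkowski's inequality lets us apply this bound, and (\ref{eq:b}), to a random function $u$ independent of $V'$, with $|u(z)|$ replaced by $\|u(z)\|_t$ on the right. Now
\[
D(g)-\pi(g)=D'\big(D^z(g)-\pi^z(g)\big)+(D'-\sigma)\big(\pi^z(g)\big),
\]
and both terms have $\|\cdot\|_t$ at most $(C/t)\|g\|_{L^r(\pi)}$. Similarly,
\[
D((x-\mu)g)=D'\big((z-\mu)D^z(g)\big)+D'\big(D^z((x-z)g)\big).
\]
On $\cG$, the distance of the first term from $V'$ has $\|\cdot\|_t$ at most $2e^{-4t}\|g\|_{L^2(\pi)}$. For the second term, project onto $(V'')^\perp$ inside $D'$ and bound each of the $n$ coordinates. Its distance from $V''$ then has $\|\cdot\|_t$ at most $2ne^{-4t}\|g\|_{L^2(\pi)}$. Finally, $2n+2\le e^t$.
\end{proof}

\subsection{Convex constraints}

Consider any small relaxation. If $\rho^n(\Omega)\le e^{-2h}$, then $\xt\notin\Omega$ except with that probability. Otherwise put
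\[
f_0=\inf\big\{v:\rho^n(\Omega\cap\{f\le v\})\ge e^{-2h}\big\},\qquad\Omega_0=\Omega\cap\{f\le f_0\}.
\]
Then $\rho^n(\Omega_0)\ge e^{-2h}$, and the event $\{\xt\in\Omega,\ f(\xt)<f_0\}$ has probability at most $e^{-2h}$. We treat the objective as one more constraint, with $q_0=f$ and $K_0=(-\infty,f_0]$, which is valid on $\Omega_0$.

Condition on $(\xt,A_1)$ for which (\ref{eq:mean2}), (\ref{eq:far}) and $\pi(\Omega_0)\ge e^{-Ch}$ hold, and take $D$ from Proposition \ref{prop:general}. Apply Lemma \ref{lem:convex} to the $R+1$ spaces spanned by $1$ and the coordinates of $q_j$, and to the $n$ spaces spanned by $1$ and $x_i$. All of these functions are first multiplied by $1_{\Omega_0}$. Except with probability $e^{-t/2}$, the bound (\ref{eq:unif}) holds for all the spaces and
\begin{equation}\label{eq:near}
\dist\big(D((x-\mu)p_j1_{\Omega_0}),V\big)\le e^{-2t}\qquad\mbox{for all }j.
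\end{equation}
Let $\nu$ be the sum of the measures $\nu_{\cF}$. Its total mass is at most $e^{-t/2}$. Define
\begin{equation}
L(g)=\frac{D(g1_{\Omega_0})+\nu(g)}{Z},\qquad Z=D(\Omega_0)+\nu(\Omega_0)=\big(1+O(1/t)\big)\pi(\Omega_0).
\end{equation}
We check the properties of $w=L(\Phi)$ in turn.

As in Section \ref{sec:bin}, $L(q_j)\in K_j$ for all $j$. In particular $L(f)\le f_0$.

By (\ref{eq:split}), (\ref{eq:mean2}) and (\ref{eq:near}), the vector $L((x-\xt)p_j)$ lies within distance $(e^{-2t}+\sqrt n\,e^{-t/2})/Z$ of $\ker A$. Also $\|A\|_{op}\le3\sqrt n$, except with exponentially small probability. Since $Z\ge\frac12e^{-Ch}$, we get $\|A\,L((x-\xt)p_j)\|\le e^{-h}$.

By (\ref{eq:unif}), each $L(x_i)$ differs from the conditional mean $\pi(x_i\mid\Omega_0)$ by $O(1/t)$. For a unit vector $v$ and $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
\[
\lambda\,\pi\big(\langle v,x-\mu\rangle\mid\Omega_0\big)\le\lambda^2/8-\log\pi(\Omega_0).
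\]
Taking $\lambda=\sqrt h$ shows that $\|\pi(x\mid\Omega_0)-\mu\|=O(\sqrt h)$. So $\|L(x)-\mu\|=o(\sqrt n)$, and (\ref{eq:far}) yields $\|L(x)-\xt\|\ge\kappa\sqrt n$.

The exceptional probabilities add up to less than $e^{-h}$. We have proved our main result.

\begin{theorem}[Optimal phase transition of small relaxations]\label{thm:main}
Let $\xt$ have i.i.d. entries from a law $\rho$ on $[0,1]$ that is not a point mass, and let $m/n\to\alpha<\alpha^*(\rho)$. There is a $\kappa>0$ such that the following holds for all large $n$ and every small relaxation (\ref{eq:lift}). With probability at least $1-\exp(-n^{1/25})$, either $\xt\notin\Omega$, or there is a point $w$ such that
\begin{enumerate}
\item $[q_j](w)\in K_j$ for all $j$;
\item $\|A\,[xp_j](w)-[p_j](w)\,y\|\le\exp(-n^{1/25})$ for all $j$;
\item $[f](w)\le f(\xt)$;
\item $\|[x](w)-\xt\|\ge\kappa\sqrt n$.
\end{enumerate}
\end{theorem}

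Theorems \ref{thm:known} and \ref{thm:main} together identify $\alpha^*(\rho)$ as the optimal threshold. The failure probability is small enough to allow two extensions. First, one may condition on the numbers of zeros and ones in $\xt$ being prescribed values within $O(\sqrt n)$ of their means, since this event has polynomially small probability. The relaxation may then use these numbers. Second, by a union bound, it does not help to select one of $e^{h/2}$ given relaxations after seeing the data.

\subsection{Phase transition curves}

It remains to evaluate (\ref{eq:astar}). Suppose that $\rho$ has masses $\beta_0\ge\beta_1$ at $0$ and $1$, and a non-atomic part of mass $\beta=1-\beta_0-\beta_1$. This is the box model of \cite{StoFin}. For any $\phi$ we have $\partial\phi(0)=(-\infty,\tau_0]$ and $\partial\phi(1)=[\tau_1,\infty)$, with $\tau_0\le\phi'\le\tau_1$ in between. The expectation in (\ref{eq:astar}) is therefore
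\[
\beta_0\E(G-\tau_0)_+^2+\beta_1\E(\tau_1-G)_+^2+\E\big[(1+\phi'(X)^2)1_{0<X<1}\big].
\]
None of the three terms increases if all the slopes are replaced by the point of $[\tau_0,\tau_1]$ closest to zero. So a linear $\phi$ is optimal, and
\begin{equation}\label{eq:abox}
\alpha^*(\rho)=\min_{\tau\ge0}\big\{\beta_0\E(G-\tau)_+^2+\beta_1\E(\tau-G)_+^2+\beta(1+\tau^2)\big\}.
\end{equation}
This is the phase transition of the box $\ell_1$ \cite{StoAsym}. For $\beta=0$ it reduces to (\ref{eq:abin}), and for $\beta_1=0$ it is the curve of the nonnegative $\ell_1$ \cite{DT05}. For the proportions used in the two experiments of \cite{StoFin}, formulas (\ref{eq:abin}) and (\ref{eq:abox}) give approximately $0.34$ and $0.51$.

The exact statement of Theorem \ref{thm:bin} also extends to these signals. For small $\epsilon$, the variable $(1-\epsilon)M+\epsilon\E X/2$, with $M$ from Lemma \ref{lem:dual}, satisfies (\ref{eq:M}). The rest of Section \ref{sec:bin} then applies unchanged whenever $\Omega\supset\{0,1\}^n$ and the multipliers have degree at most $h$ on $\{0,1\}^n$. Below $\alpha^*(\rho)$, such a small relaxation has an exactly feasible point whose $\ell_1$ objective is less than that of $\xt$ by $\kappa n$. This point is an affine combination of lifted binary vectors, so its relaxed count of fractional entries is zero.

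Finally, consider signed sparse vectors whose entries are nonzero with probability $\beta$, with a bounded, symmetric and non-atomic law for the nonzero values. An affine change of variables places them in $[0,1]^n$. The expectation in (\ref{eq:astar}) is convex in $\phi$, so $\phi$ may be taken symmetric. It is then best to keep its slope constant on each side of the atom. This gives
\begin{equation}
\alpha^*(\rho)=\min_{\tau\ge0}\big\{(1-\beta)\,\E(|G|-\tau)_+^2+\beta(1+\tau^2)\big\},
\end{equation}
which is the Donoho--Tanner curve of the standard $\ell_1$ \cite{Don06,Sto09}.

\section{Conclusion}

We showed that the phase transitions of the binary, box, nonnegative and standard $\ell_1$ cannot be improved by lifting, by valid inequalities or by a change of objective, within small linear and second-order cone relaxations. For a general bounded signal law, the optimal threshold is (\ref{eq:astar}), and a linear program with $O(n)$ inequalities succeeds at every sampling rate above it.

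These are statements about the exactness of one relaxation chosen in advance. They do not cover the rounding of a relaxation that is not exact, or sequences of programs in which each depends on the previous output, as in reweighted $\ell_1$ \cite{KXAH15}. Nor do they cover message passing \cite{KMSSZ12} or lattice reduction \cite{GZ18}, which can succeed below the $\ell_1$ curves. Three questions remain open here. The exponent $1/25$ was not optimized, and we do not know whether $e^{cn}$ inequalities are needed. We removed the tolerance in the equations only in the setting of Theorem \ref{thm:bin} and its extension to box signals. Lastly, our signed measures need not have positive semidefinite moment matrices, so relaxations with a large semidefinite block, such as that of \cite{FA19}, are outside the scope of the theorems.

\end{document}
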